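# An affine algorithm of optimal order for finite-dimensional split variational inequality and equilibrium problems with a generic nonlinear link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two monotone problems coupled by a known $C^2$ mapping $\psi$ of full rank on a convex body in $\mathbb R^d$, $d\ge2$. Let $k$ be the curvature index of the preimages of hyperplanes under $\psi$. For an open dense set of mappings $\psi$, reducing both residuals of a consistent problem to $\varepsilon$ takes $\Theta(\varepsilon^{-k/2})$ forward-backward evaluations in the worst case. The upper bound is deterministic, and the lower bound allows randomization. Without genericity, $O(\log(1/\varepsilon))$ evaluations suffice exactly when $k=0$, and $O(\varepsilon^{-2k-2}\log(1/\varepsilon))$ suffice when $\psi$ is analytic. All constants depend on $\psi$ and the body.

**Keywords:** nonlinear split problem; variational inequality; equilibrium problem; oracle complexity; curvature index

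## 1 Introduction

Let $C\subset\mathbb R^d$ and $Q\subset\mathbb R^m$ be closed convex sets, and let $\psi$ be a smooth nonlinear mapping, called the link. We ask how many steps are needed to solve, up to a residual $\varepsilon$, the split problem

$$x^*\in \mathrm{VI}(B,C)\quad\text{and}\quad \psi(x^*)\in \mathrm{EP}(F,A).\tag{1.1}$$

Here $\mathrm{VI}(B,C)$ consists of the points $x\in C$ with

$$\langle Bx,x'-x\rangle\ge0,\quad\forall x'\in C,\tag{1.2}$$

and $\mathrm{EP}(F,A)$ consists of the points $y\in Q$ with

$$F(y,y')+\langle Ay,y'-y\rangle\ge0,\quad\forall y'\in Q.\tag{1.3}$$

Two reasons lead to this question.

**Reason 1** Split problems with a linear link have a global theory [2, 3]. Yao, Chen and Liou [1] introduced a nonlinear link and proved strong convergence in Hilbert space. They assume that $\psi$ is a strongly monotone mapping of $C$ onto $C$, and they formulate both the variational inequality and the monotonicity of $B$ through $\psi$. Both solution sets are then convex in the variable $\psi(x)$.

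In (1.1), one set is convex in $x$ and the other in $\psi(x)$. Existing methods for this situation assume a convex proximity function [4], or reach local solutions or stationary points [5, 6]. To our knowledge, the cost of solving the problem globally for a given link has not been determined.

**Reason 2** Linearizing $\psi$ on a uniform grid and applying a cutting plane method [7] in each cell costs $O(\varepsilon^{-d/2}\log(1/\varepsilon))$ evaluations. Two classical results suggest that curvature decides the true exponent. A convex body can be approximated with $O(\varepsilon^{-(d-1)/2})$ halfspaces [8]. A quadratic program with $k$ negative eigenvalues reduces approximately to $O(\varepsilon^{-k/2})$ convex ones [9]. The latter method branches on a fixed subspace. In (1.1), the directions of negative curvature move with the point and with an unknown multiplier.

We attach an integer $k(\psi)$ to each $C^2$ link of full rank. Our main result, Theorem 3.2, shows that the complexity has exact order $\varepsilon^{-k(\psi)/2}$ for an open dense set of links. There is no logarithmic loss, and no error bound or constraint qualification is assumed. Section 4 gives bounds for the other links and shows that genericity cannot simply be dropped. We work in finite dimensions and exact arithmetic, treat $\psi$ as known, and count evaluations of the two forward-backward mappings.

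The upper bound rests on two facts. Near-contacts of two convex sets across the link can spread only in directions of nonpositive curvature, which controls the clustering familiar from branch and bound [10]. Also, each cell inherits the shape of its localization body from its parent, so it needs only a bounded number of evaluations. The cone argument behind the first fact is in the spirit of Minty's parametrization [11]. Testing the axes of an ellipsoid comes from convex rounding [12].

## 2 Preliminaries

All spaces are Euclidean, and $P_K$ is the metric projection onto $K$. A convex body is a compact convex set with nonempty interior. We fix a convex body $X\subset\mathbb R^d$, $d\ge2$, and put $n=d+m$.

### 2.1 Links and curvature

A *link* is a $C^2$ mapping $\psi$ from a neighborhood of $X$ to $\mathbb R^m$ whose derivative has rank $\min\{d,m\}$ throughout $X$. Strongly monotone $C^2$ mappings are examples. Links carry the topology of $C^2(X)$. Write $\Phi(x)=(x,\psi(x))$, and let $L\ge1$ bound $\|\psi'\|$ and $\|\psi''\|$ on $X$. Then

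$$\|\psi(x+v)-\psi(x)-\psi'(x)v\|\le \tfrac L2\|v\|^2,\qquad x,\ x+v\in X.\tag{2.1}$$

For $x\in X$ and $a$ in the unit sphere $\mathbb S$ of $\mathbb R^m$, put

$$g_{x,a}=\psi'(x)^{\mathsf T}a,\qquad H_{x,a}(v)=\langle a,\psi''(x)(v,v)\rangle .$$

The *index* $k=k(\psi)$ is the largest number of negative eigenvalues of $H_{x,a}$ restricted to $g_{x,a}^\perp$, over all $(x,a)\in X\times\mathbb S$. When $g_{x,a}\ne0$, these eigenvalues are proportional to the principal curvatures of the level set of $\langle a,\psi\rangle$ through $x$.

Define $\bar k=\bar k(\psi)$ in the same way, counting nonpositive eigenvalues. Replacing $a$ by $-a$ shows that $\bar k\ge(d-1)/2$, so $\bar k\ge1$. We call $\psi$ *stable* if $k=\bar k$.

### 2.2 Nonexpansivity and residuals

Let $T:\mathbb R^d\to\mathbb R^d$ and $S:\mathbb R^m\to\mathbb R^m$ be nonexpansive. For $z=(x,y)$, set

$$\operatorname{res}(z)=\max\{\|x-Tx\|,\|y-Sy\|\}.$$

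For $x\in X$ we have

$$\operatorname{res}(\Phi(x))\le\operatorname{res}(x,y)+2\|y-\psi(x)\|.\tag{2.2}$$

If $\operatorname{res}(z)>0$, let $\nu(z)$ be the longer of $(x-Tx,0)$ and $(0,y-Sy)$, normalized to length one. To *cut* a set at $z$ means to intersect it with $\{z':\langle\nu(z),z'-z\rangle\le0\}$.

### 2.3 Split problem

**Problem 2.1** The data satisfy:

(A1) $\psi$ is a link on $X$;

(A2) $T$ and $S$ are nonexpansive;

(A3) there is $x^*\in X$ such that $z^*=\Phi(x^*)$ has residual zero.

The task is to find an *$\varepsilon$-solution*, that is, a point $x\in X$ with $\operatorname{res}(\Phi(x))\le\varepsilon$.

This covers consistent problems (1.1) with $C\subset X$ under the usual hypotheses. Namely, let $B$ and $A$ be inverse strongly monotone with constants $\alpha$ and $\beta$. Let $F$ be monotone, zero on the diagonal, upper hemicontinuous in its first argument, and convex and lower semicontinuous in its second. Its resolvent $J_{\lambda F}$ is firmly nonexpansive [13]. For $0<\mu\le2\alpha$ and $0<\lambda\le2\beta$, the mappings

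$$T=P_C(\mathrm{Id}-\mu B)P_C,\qquad S=J_{\lambda F}(\mathrm{Id}-\lambda A)P_Q$$

are nonexpansive, with fixed point sets $\mathrm{VI}(B,C)$ and $\mathrm{EP}(F,A)$.

A method knows $X$, $\psi$ and $\varepsilon$. One *evaluation* returns $(Tx,Sy)$ at any chosen $(x,y)$. We use two measures of complexity.

- $N_\psi(\varepsilon)$ is the least number of evaluations with which a deterministic method solves every instance of Problem 2.1.
- $R_\psi(\varepsilon)$ is the least number with which a randomized method succeeds with probability at least $2/3$ on every instance of the form $T=P_C$, $S=P_Q$, $C\subset X$.

Clearly $R_\psi\le N_\psi$. Projections correspond to $B=0$, $A=0$, $F=0$, so the complexity of (1.1) lies between these two numbers. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $X$ and $\psi$, but never on $T$, $S$ or $\varepsilon$.

### 2.4 Useful lemmas

By John's theorem [14], the largest ellipsoid $e+\mathcal E$ in a convex body $G\subset\mathbb R^n$ satisfies $G\subset e+n\mathcal E$, where $e$ is its center. We call the $2n$ endpoints of the principal axes of $e+\frac12\mathcal E$ the *test points* of $G$.

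**Lemma 2.2** *Let $\kappa=(2n)^{-2n}$. The convex hull of the test points has volume at least $\kappa\operatorname{vol}G$. So does the intersection of $G$ with any closed halfspace containing a test point.*

*Proof* The hull contains $e+(2\sqrt n)^{-1}\mathcal E$. A halfspace containing a test point $z$ contains half of $z+\frac12\mathcal E\subset G$. □

Part (b) of the next lemma is a quantitative form of a well-known property of approximate fixed points; see [15].

**Lemma 2.3** *Let $D\ge1$, $0<\eta\le1$ and $\eta'=\eta^2/(6D)$.*

(a) *If $\operatorname{res}(z)>\eta$, $\operatorname{res}(z')\le\eta'$ and $\|z-z'\|\le D$, then $\langle\nu(z),z'-z\rangle\le-\eta/4$.*

(b) *Suppose $\operatorname{res}\le\eta'$ on a set of diameter at most $D$. Let $C'$ and $Q'$ be the convex hulls of its two coordinate projections. Then $\operatorname{res}\le\eta$ on $C'\times Q'$.*

(c) *Start with a convex body $G\ni z^*$ of diameter at most $D$, and repeatedly cut the current body at one of its test points with residual greater than $\eta$. At most $\kappa^{-1}n\log(4D/\eta)$ cuts are possible.*

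*Proof* Let $w=x-Tx$, and suppose $\|w\|>\eta$, $\|x'-Tx'\|\le\eta'$ and $\|x-x'\|\le D$. Squaring $\|Tx-x'\|\le\|x-x'\|+\eta'$ gives

$$\|w\|^2+2\langle w,x'-x\rangle\le3D\eta'\le\tfrac12\|w\|^2 .$$

Thus $\langle w,x'-x\rangle\le-\|w\|^2/4$. In particular, $x$ is not a convex combination of such points $x'$. The same holds for $S$, which proves (a) and (b).

By (a), the cuts in (c) preserve $z^*+\frac{\eta}{4D}(G-z^*)$. By Lemma 2.2, each cut multiplies the volume by at most $1-\kappa$. This proves (c). □

Given points $p_1,\dots,p_\ell$, $\ell\ge2$, define

$$K_0=\operatorname{conv}\{(p_i+p_j)/2:i\ne j\},\qquad K_i=\operatorname{conv}(K_0\cup\{p_i\}).$$

Every point of $K_i$ is a convex combination

$$\sum_j\omega_jp_j\quad\text{with }\omega_j\le\tfrac12\text{ for all }j\ne i.\tag{2.3}$$

**Lemma 2.4** *Consider $\ell$ consistent projection instances in which one set is fixed and the other is $K_i$, $1\le i\le \ell$. If no point is an $\varepsilon$-solution of two of them, then $R_\psi(\varepsilon)\ge2\ell/3-1$.*

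*Proof* For a query $w$, let $w_0=P_{K_0}w$. The inequality $\langle w-w_0,p_i-w_0\rangle>0$ holds for at most one $i$, since $K_0$ contains all the midpoints. For every other $i$ we have $P_{K_i}w=w_0$.

Fix the random choices of a method making at most $t$ evaluations, and run it with $K_0$. All but at most $t$ instances produce this same run, and its output solves at most one of them. The success probability for a uniformly chosen instance is therefore at most $(t+1)/\ell$. □

The last lemma is needed only in Section 4. It follows from the uniformization theorem [16, Theorem 0.1], by which a compact subanalytic set is an analytic image of a compact manifold of the same dimension.

**Lemma 2.5** *A bounded subanalytic set of dimension at most $s$ can be covered by $O(\delta^{-s})$ balls of radius $\delta\le1$ centered in the set. The constant depends on the set.*

## 3 Algorithm and complexity analysis

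Enclose $X$ in a cube of diameter $r_0$, and subdivide it repeatedly into $4^d$ equal closed cubes. The *cells* of level $j$ are the nonempty intersections of $X$ with the cubes of generation $j$, indexed by those cubes. Their diameters are at most $r_j=4^{-j}r_0$. The parent of a cell $I$ is denoted by $I^+$.

For a cell $I$ of level $j$, choose $c_I\in I$ and put $\psi_I(x)=\psi(c_I)+\psi'(c_I)(x-c_I)$. The *plate* of $I$ is the convex body

$$\Pi_I=\{(x,y):x\in X,\ \|x-c_I\|\le2r_j,\ \|y-\psi_I(x)\|\le2Lr_j^2\}.$$

Set $D=\max\{1,\operatorname{diam}\Pi_X\}$ and $\tau=1/100$.

**Algorithm 3.1** Let $0<\varepsilon<1$.

**Step 0.** (Initialization) Let $J\ge1$ be the least integer with $16Lr_J^2\le\varepsilon$. Put

$$\eta_J=\varepsilon/2,\qquad \eta_{j-1}=\eta_j^2/(6D)\quad(1\le j\le J).$$

Set $j=0$, $\Omega=\Pi_X$ and $\mathcal A_0=\{X\}$.

**Step 1.** (Cutting step) Call $I\in\mathcal A_j$ *settled* if it has been tested and all points of its latest test have residual at most $\eta_j$ and lie in the current $\Omega$. While some $I\in\mathcal A_j$ is unsettled, do the following.

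- If $j\ge1$ and $\operatorname{vol}(\Pi_I\cap\Omega)<\tau^n\operatorname{vol}(\Pi_{I^+}\cap\Omega)$, delete $I$ from $\mathcal A_j$.
- Otherwise *test* $I$: evaluate $(T,S)$ at the test points of $\Pi_I\cap\Omega$. If one of them has residual greater than $\eta_j$, cut $\Omega$ at that point.

For each remaining cell $I$, choose a point $(x_I,y_I)$ of its latest test. If $j=J$, return any $x_I$.

**Step 2.** (Proximal step) Let $C_j$ and $Q_j$ be the convex hulls of the first and second components of the latest test points of all cells in $\mathcal A_j$. Put $\rho(u)=\operatorname{dist}(\Phi(u),C_j\times Q_j)$ and compute

$$u_I\in\operatorname*{argmin}_{u\in X}\{\rho(u)+L\|u-x_I\|^2\},\qquad I\in\mathcal A_j.$$

If $\rho(u_I)=0$ for some $I$, return $u_I$.

**Step 3.** (Affine step) Let $\mathcal A_{j+1}$ consist of the children of the cells in $\mathcal A_j$, and form their plates. Increase $j$ by one and go to Step 1.

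The algorithm does not need to know the index. The problems in Step 2 are convex, because $\rho$ is a supremum of functions $\langle w,\Phi(\cdot)\rangle-\text{const}$ with $\|w\|\le1$, whose Hessians are at least $-L\,\mathrm{Id}$.

**Theorem 3.2** *For every link $\psi$ there are constants $c_1,c_2>0$ such that the following hold for all sufficiently small $\varepsilon$.*

(i) *Algorithm 3.1 solves Problem 2.1 with at most $c_2\varepsilon^{-\bar k/2}$ evaluations.*

(ii) *If $k\ge1$, then $R_\psi(\varepsilon)\ge c_1\varepsilon^{-k/2}$.*

(iii) *The stable links form an open dense set, and every stable link satisfies*

$$c_1\varepsilon^{-k/2}\le R_\psi(\varepsilon)\le N_\psi(\varepsilon)\le c_2\varepsilon^{-k/2}.$$

Three remarks prepare the proof.

**Remark 3.3** The stable links form an open dense set, and $k$ is always attained at an interior point of $X$.

Indeed, suppose that $(x,a)$ attains $k$, and perturb $\psi$ and $x$ slightly. If $g_{x,a}\ne0$, its orthogonal complement moves continuously. If $g_{x,a}=0$, then $\psi'(x)$ is injective and its range moves continuously, so a small change of $a$ keeps $g_{x,a}=0$. In both cases the $k$ negative eigenvalues persist. Hence $k$ is lower semicontinuous in $\psi$ and is attained in the interior.

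Passing to limits of points, unit vectors and subspaces shows that $\bar k$ is upper semicontinuous. Since $k\le\bar k$, stability is an open condition. If $(x,a)$ attains $\bar k(\psi)$, then $\psi_t=\psi-t\|\cdot-x\|^2a$ satisfies

$$k(\psi_t)\ge\bar k(\psi)\ge\bar k(\psi_t)$$

for small $t>0$. This proves density.

**Remark 3.4** For a cell $I$ of level $j$, (2.1) gives

$$\|y-\psi(x)\|\le4Lr_j^2,\qquad (x,y)\in\Pi_I,\tag{3.1}$$

and $\Phi(I)\subset\Pi_I$. If $j\ge1$ and $u\in I$, then also

$$(1-\tau)\Phi(u)+\tau\Pi_{I^+}\subset\Pi_I\subset\Pi_{I^+}.\tag{3.2}$$

To check this, write $r=r_j$. A point $(x,y)\in\Pi_I$ has $\|x-c_{I^+}\|\le6r$ and

$$\|y-\psi_{I^+}(x)\|\le4Lr^2+18Lr^2\le2L(4r)^2.$$

This is the second inclusion. A point $(x,y)\in\Pi_{I^+}$ has $\|x-c_I\|\le12r$ and

$$\|y-\psi_I(x)\|\le64Lr^2+72Lr^2=136Lr^2.$$

For $\Phi(u)$ the corresponding bounds are $r$ and $Lr^2/2$. The first inclusion follows from $1+12\tau\le2$ and $\frac12+136\tau\le2$.

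**Remark 3.5** Fix $M>0$ and let $0<r\le1$. Consider a family of pairs in $X\times\mathbb S$ such that any two members $(u,a)$ and $(u+v,a')$ satisfy

$$\langle g_{u,a},v\rangle\ge-M(r\|v\|+r^2),\qquad \langle a,\psi(u+v)-\psi(u)\rangle\le Mr^2.\tag{3.3}$$

Then the points $u$ can be covered by $O(r^{-\bar k})$ balls of radius $O(r)$, with constants depending only on $X$, $\psi$ and $M$.

To prove this, fix $(x_0,a_0)\in X\times\mathbb S$. Let $E$ be spanned by the eigenvectors of $H_{x_0,a_0}$ on $g_{x_0,a_0}^\perp$ with nonpositive eigenvalues. Then $\dim E\le\bar k$. We claim that there is $\sigma>0$ such that (3.3), together with

$$\max\{\|u-x_0\|,\|u+v-x_0\|,\|a-a_0\|\}<\sigma,\qquad 0<r\le\sigma\|v\|,$$

implies $\|P_Ev\|\ge\sigma\|v\|$.

Otherwise there are counterexamples with $\sigma\to0$ and $v/\|v\|\to w$, where $w$ is a unit vector orthogonal to $E$. Dividing both inequalities in (3.3) by $\|v\|$ and passing to the limit gives $\langle g_{x_0,a_0},w\rangle=0$. Subtracting them gives

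$$\langle a,\psi(u+v)-\psi(u)-\psi'(u)v\rangle\le M(r\|v\|+2r^2).$$

Dividing by $\|v\|^2$ yields $H_{x_0,a_0}(w)\le0$ in the limit. But this form is positive definite on $g_{x_0,a_0}^\perp\cap E^\perp$. The claim follows.

Cover $X\times\mathbb S$ by finitely many neighborhoods $\{\|u-x_0\|<\sigma,\ \|a-a_0\|<\sigma\}$ of this kind. In each, take a maximal $(r/\sigma)$-separated set of the points $u$. Their projections onto $E$ are $r$-separated and bounded, so there are $O(r^{-\bar k})$ of them. The balls of radius $r/\sigma$ around these points give the cover.

We now prove Theorem 3.2.

*Proof* (i) We first bound the number of tests of one cell. By Lemma 2.3(a), $z^*$ always belongs to $\Omega$. Since

$$\frac{\eta_0}{6D}=\Big(\frac{\varepsilon}{12D}\Big)^{2^J},$$

Lemma 2.3(c) bounds the number of tests at level zero by $O(2^J\log(1/\varepsilon))$.

Let $I$ have level $j\ge1$, and let $V>0$ be the volume of $\Pi_{I^+}\cap\Omega$ at the last test of $I^+$. The points of that test have residual at most $\eta_{j-1}$ and belong to $\Omega$ when level $j$ begins. By Lemma 2.3(a), no cut at level $j$ removes them. Throughout that level, Lemma 2.2 therefore gives

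$$\kappa V\le\operatorname{vol}(\Pi_{I^+}\cap\Omega)\le V.$$

By the deletion rule and (3.2), whenever $I$ is tested,

$$\tau^n\kappa V\le\operatorname{vol}(\Pi_I\cap\Omega)\le V.\tag{3.4}$$

In particular, its test points are defined.

A cell is tested again only after a cut has passed through, or removed, a point of its preceding test. By Lemma 2.2, the volume in (3.4) has then been multiplied by at most $1-\kappa$. Hence $I$ is tested at most

$$1+\kappa^{-1}\log\frac1{\tau^n\kappa}\tag{3.5}$$

times. This number depends only on $n$. It also follows that Step 1 terminates.

Next, we verify the output. If $x^*\in I$, then (3.2) and the convexity of $\Omega$ give

$$(1-\tau)z^*+\tau(\Pi_{I^+}\cap\Omega)\subset\Pi_I\cap\Omega.$$

So $I$ is never deleted, and by induction no $\mathcal A_j$ is empty. A point returned in Step 2 has residual at most $\eta_{j+1}\le\varepsilon$, by Lemma 2.3(b). A point returned at level $J$ has residual at most $\eta_J+8Lr_J^2\le\varepsilon$, by (2.2) and (3.1).

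It remains to count cells. We show that whenever Step 3 is reached,

$$|\mathcal A_j|=O(r_j^{-\bar k}).\tag{3.6}$$

Write $r=r_j$. We may assume $r\le1/(8L)$, since the other levels contain boundedly many cells. By (3.1), $\rho(x_I)\le4Lr^2$. As Step 2 did not return,

$$0<\rho(u_I)\le4Lr^2,\qquad\|u_I-x_I\|\le2r,\qquad I\in\mathcal A_j.\tag{3.7}$$

Fix $u=u_I$. Let $(p,q)$ be the projection of $\Phi(u)$ onto $C_j\times Q_j$, and define the unit vector

$$(\xi,\zeta)=\frac{\Phi(u)-(p,q)}{\rho(u)}.$$

The function $\rho$ is differentiable at $u$, with gradient $\xi+\psi'(u)^{\mathsf T}\zeta$. Optimality in Step 2 gives

$$\langle\xi+\psi'(u)^{\mathsf T}\zeta,v\rangle\ge-4Lr\|v\|,\qquad u+v\in X.\tag{3.8}$$

Since $C_j\subset X$, we can take $v=p-u=-\rho(u)\xi$. This yields $\|\xi\|\le L\|\zeta\|+4Lr$. Together with $\|\xi\|+\|\zeta\|\ge1$, it implies $\|\zeta\|\ge1/(4L)$.

The vectors $\xi$ and $\zeta$ are outer normals to $C_j$ at $p$ and to $Q_j$ at $q$. Moreover, $\langle\xi,u-p\rangle\ge0$ and $\langle\zeta,\psi(u)-q\rangle\ge0$. For every $I'\in\mathcal A_j$, (3.7) therefore gives

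$$\langle\xi,u_{I'}-u\rangle\le4Lr^2,\qquad\langle\zeta,\psi(u_{I'})-\psi(u)\rangle\le4Lr^2.$$

Combining these with (3.8), we see that the pairs $(u_I,\zeta/\|\zeta\|)$ satisfy (3.3) with $M=16L^2$. Remark 3.5 covers the points $u_I$ by $O(r^{-\bar k})$ balls of radius $O(r)$. Since $\|u_I-c_I\|\le4r$, each ball accounts for boundedly many cells. This proves (3.6).

Each cell has at most $4^d$ children, and each test uses $2n$ evaluations. By (3.5) and (3.6), the total number of evaluations is

$$O\Big(2^J\log\frac1\varepsilon+\sum_{j<J}4^{j\bar k}\Big)=O(\varepsilon^{-\bar k/2}),$$

because $4^J=O(\varepsilon^{-1/2})$ and $\bar k\ge1$.

(ii) By Remark 3.3, there are $x_0\in\operatorname{int}X$, $a\in\mathbb S$ and a $k$-dimensional subspace $E$ orthogonal to $g=g_{x_0,a}$ on which $H_{x_0,a}$ is negative definite. Let $t>0$ be small. We construct instances for Lemma 2.4 whose solutions include $t$-separated points $x_1,\dots,x_\ell$, with $\ell\ge c't^{-k}$.

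*Case 1: $g\ne0$.* Put $h(x)=\langle a,\psi(x)-\psi(x_0)\rangle$. For large $\lambda>0$, the Hessian $H_{x_0,a}-2\lambda\langle g,\cdot\rangle^2$ of $f=h-\lambda h^2$ at $x_0$ is negative definite on $E\oplus\mathbb Rg$. Hence, for some $c>0$, the function $f+c\|\cdot\|^2$ is concave on a small closed ball $\Delta\subset X$ of $x_0+(E\oplus\mathbb Rg)$ centered at $x_0$.

Near $x_0$, the set $\Delta\cap\{h=0\}$ is a $k$-dimensional manifold. Choose the points $x_j$ on it and put $p_j=x_j$. The $i$th instance is

$$C=K_i,\qquad Q=\{y:\langle a,y-\psi(x_0)\rangle\le0\}.$$

It is solved by $x_i$. Let $x'$ be an $\varepsilon$-solution, and write $x=P_Cx'=\sum_j\omega_jx_j$ as in (2.3). Then $f(x)\le h(x)\le(1+L)\varepsilon$. Concavity and $f(x_j)=0$ give

$$c\sum_j\omega_j\|x-x_j\|^2\le(1+L)\varepsilon.\tag{3.9}$$

*Case 2: $g=0$.* Now $\psi'$ is injective. Near $x_0$, choose continuous unit vectors $a(x)$ orthogonal to the range of $\psi'(x)$, with $a(x_0)=a$. On a small closed ball $\Delta\subset X$ of $x_0+E$ centered at $x_0$, Taylor's formula gives

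$$\langle a(x),\psi(x)-\psi(\tilde x)\rangle\ge c\|x-\tilde x\|^2,\qquad x,\tilde x\in\Delta,$$

for some $c>0$. Choose the points $x_j$ in $\Delta$ and put $p_j=\psi(x_j)$. The $i$th instance is $C=\Delta$, $Q=K_i$, and it is solved by $x_i$.

If $x'$ is an $\varepsilon$-solution and $x=P_Cx'$, then $\psi(x)$ lies within $(1+L)\varepsilon$ of a point of the form (2.3). Taking the inner product of their difference with $a(x)$ gives (3.9) again.

In both cases, choose $t^2=19(1+L)\varepsilon/c$. At most one $x_j$ is closer than $t/3$ to $x$. Unless $x_i$ is such a point, (2.3) gives $\sum_j\omega_j\|x-x_j\|^2\ge t^2/18$, contrary to (3.9). Thus $\|x'-x_i\|<t/3+\varepsilon<t/2$ for small $\varepsilon$. The sets of $\varepsilon$-solutions are disjoint, and Lemma 2.4 proves (ii).

(iii) Combine (i), (ii) and Remark 3.3. □

**Remark 3.6** The exponent varies even among stable strongly monotone links. For a unit vector $e$ and small $\theta>0$, the link $x+\theta\|x\|^2e$ has $k=\bar k=d-1$.

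For comparison, let $d=2l\ge4$ and $\psi(x)=x+\theta q(x',x'')$, where $x=(x',x'')$ and $q:\mathbb R^l\times\mathbb R^l\to\mathbb R^d$ is a generic bilinear mapping. Square matrices of corank at least $s$ form a cone of codimension $s^2$. So every matrix $\langle a,q\rangle$, $a\ne0$, has corank less than $\sqrt d$, and $\bar k<d/2+\sqrt d$. The nearby stable links then have exponent $d/4+O(\sqrt d)$.

## 4 Links that need not be stable

First, there is a gap between logarithmic complexity and $\varepsilon^{-1/2}$.

**Theorem 4.1** *For any link, the following are equivalent:*

(a) *$k=0$;*

(b) *$X\cap\psi^{-1}(Q)$ is convex for every closed convex $Q$;*

(c) *$N_\psi(\varepsilon)=O(\log(1/\varepsilon))$;*

(d) *$R_\psi(\varepsilon)=o(\varepsilon^{-1/2})$.*

*If $m=d$, they hold exactly when $\psi$ is fractional linear. If $m=d=2$, every other link has complexity $\Theta(\varepsilon^{-1/2})$.*

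*Proof* Assume (a). Using both signs of $a$, we see that $H_{x,a}$ vanishes on $g_{x,a}^\perp$. We claim that, for some constant $M$,

$$|H_{x,a}(v)|\le M\|v\|\,|\langle g_{x,a},v\rangle|.\tag{4.1}$$

If $m<d$, then $\|g_{x,a}\|$ is bounded away from zero, and (4.1) follows by comparing $v$ with its projection onto $g_{x,a}^\perp$. If $m\ge d$, then $\psi''(x)(v,v)$ is orthogonal to every $a\perp\psi'(x)v$. It is thus a multiple of $\psi'(x)v$. The factor is $O(\|v\|)$ by injectivity of $\psi'$ and compactness, so (4.1) holds again.

By (4.1) and Gronwall's inequality, the derivative of $h=\langle a,\psi\rangle$ along a segment in $X$ vanishes either everywhere or nowhere. Hence preimages of halfspaces are convex, which gives (b). Moreover,

$$h(x')<h(x)\ \Longrightarrow\ \langle\nabla h(x),x'-x\rangle<0.\tag{4.2}$$

Start with $G=X$ and evaluate at $\Phi(x)$, where $x$ is a test point of $G\subset\mathbb R^d$. Suppose $x$ is not an $\varepsilon$-solution, and put $\nu=\nu(\Phi(x))$. By Lemma 2.3(a), $\langle\nu,\Phi(x')-\Phi(x)\rangle<0$ for every $x'\in X$ within $\varepsilon/(8L)$ of $x^*$. By (4.2), these points satisfy $\langle\Phi'(x)^{\mathsf T}\nu,x'-x\rangle<0$.

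Intersect $G$ with the corresponding closed halfspace and repeat. Each step removes a fixed fraction of the volume and preserves a set of volume at least $c\varepsilon^d$. This proves (c).

Clearly (c) implies (d), and (d) implies (a) by Theorem 3.2(ii). If $k\ge1$, then by Remark 3.3 some $\langle a,\psi\rangle$ has a strict local maximum inside a segment of $X$, so (b) fails.

For $m=d$, the parallelism of $\psi''(x)(v,v)$ and $\psi'(x)v$ shows that a link with $k=0$ maps segments injectively onto segments. An injective segment-preserving mapping of a convex body in $\mathbb R^d$, $d\ge2$, into $\mathbb R^d$ is fractional linear [17]. Conversely, fractional linear links satisfy (b). Finally, $\bar k=1$ when $m=d=2$, so Theorem 3.2 gives the last assertion. □

For analytic links, the index bounds the exponent whatever the dimensions are.

**Theorem 4.2** *If the link $\psi$ is real analytic near $X$, then*

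$$N_\psi(\varepsilon)=O\big(\varepsilon^{-2k-2}\log(1/\varepsilon)\big).$$

*Proof* Let $s$ be the largest rank of the forms $H_{x,a}$ on $\mathbb R^d$. Each has at most $k+1$ eigenvalues of either sign, so $s\le2k+2$. Choose a bounded open convex polytope $X'\supset X$ whose closure lies in the domain of analyticity. The rank bound persists on $X'$. Fix $a$ attaining $s$ and put $h=\langle a,\psi\rangle$. The set $U\subset X'$ where $\nabla^2h$ has rank $s$ is open and dense.

For $x\in U$, let $E_x=\ker\nabla^2h(x)$. For any $b\in\mathbb R^m$ and small $t$, the form $\langle a+tb,\psi''(x)\rangle$ has rank at most $s$. Its Schur complement on $E_x$, which equals $t\langle b,\psi''(x)\rangle|_{E_x}+O(t^2)$, must vanish. Hence $\psi''(x)=0$ on $E_x\times E_x$.

By the constant rank theorem, $\nabla h$ maps a neighborhood of $x$ onto an $s$-dimensional manifold $\Sigma$. At each point $x'$ of the fiber through $x$, symmetry of the Hessian gives

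$$E_{x'}=(T_{\nabla h(x)}\Sigma)^\perp=E_x.$$

Since $E_{x'}$ is the tangent space of the fiber, the fiber is locally an open part of $x+E_x$. The mapping $\psi$ is affine there. By analyticity, it is affine on $(x+E_x)\cap X'$.

Encode this flat by $\Gamma(x)=(P_{E_x^\perp},P_{E_x^\perp}x)$. The mapping $\Gamma$ is analytic on $U$, has a bounded semianalytic graph, and is constant on the local fibers. So $\Gamma(U)$ is bounded and subanalytic, of dimension at most $s$. By Lemma 2.5 and the density of $U$, there are $O(\delta^{-s})$ of these flats $\Lambda$ such that the closed convex sets

$$X_\Lambda=\{x\in X:\operatorname{dist}(x,\Lambda)\le\delta\}$$

cover $X$. Those with nonempty interior still cover $X$, and we keep only them.

Let $L'\ge1$ bound $\|\psi'\|$ on $X'$, and take $\delta=\varepsilon/(8L')$. For small $\varepsilon$ we have $P_\Lambda X_\Lambda\subset X'$, so $\psi\circ P_\Lambda$ is affine on $X_\Lambda$. The convex bodies

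$$\{(x,y):x\in X_\Lambda,\ \|y-\psi(P_\Lambda x)\|\le L'\delta\}$$

cover $\Phi(X)$, and their points satisfy $\|y-\psi(x)\|\le\varepsilon/4$. Run the procedure of Lemma 2.3(c) on each, with $\eta=\varepsilon/2$, for $O(\log(1/\varepsilon))$ steps. On a body containing $z^*$, it finds a point of residual at most $\varepsilon/2$. By (2.2), any such point gives an $\varepsilon$-solution. □

The exact order also holds generically among links with few nonlinear variables.

**Theorem 4.3** *Let $\pi$ be the orthogonal projection onto a subspace $V\subset\mathbb R^d$ of dimension $p$, $1\le p<d$. Fix a linear mapping $\psi_0$ that does not vanish identically on $V^\perp$. Among the links $\psi=\psi_0+\phi\circ\pi$, an open dense set satisfies $1\le k\le p$, with both $R_\psi(\varepsilon)$ and $N_\psi(\varepsilon)$ of order $\varepsilon^{-k/2}$.*

*Proof* Let $k_V$ and $\bar k_V$ be the largest numbers of negative and of nonpositive eigenvalues of $H_{x,a}|_V$. Then $1\le\bar k_V\le p$. Since $H_{x,a}(v)=H_{x,a}(\pi v)$, we have $k\le k_V$. An arbitrarily small change of $a$ ensures $g_{x,a}\notin V$, and then $\pi(g_{x,a}^\perp)=V$. Thus $k=k_V$. The argument of Remark 3.3, with the perturbation $-t\|\pi(\cdot-x)\|^2a$, gives $k_V=\bar k_V$ on an open dense set.

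Run Algorithm 3.1 with cells $X\cap\pi^{-1}(\text{cube in }V)$. In the plates and the proximal term, measure differences of $x$-variables by $\|\pi\,\cdot\|$. Estimate (2.1) holds with this seminorm. Therefore so do Remark 3.4, (3.7), (3.8) and the derivation of (3.3). The bound (3.5) and the verification of the output are unchanged.

In Remark 3.5, take $E$ to be the nonpositive eigenspace of $H_{x_0,a_0}|_V$, and let $w$ be a limit of $\pi v/\|\pi v\|$. Subtracting the two inequalities in (3.3) already gives the contradiction. Hence $|\mathcal A_j|=O(r_j^{-\bar k_V})$ and $N_\psi(\varepsilon)=O(\varepsilon^{-\bar k_V/2})$. Theorem 3.2(ii) gives the lower bound. □

For example, $x+\theta\|\pi x\|^2e$ has $k_V=\bar k_V=p$. Thus each exponent $\frac12,1,\dots,\frac{d-1}2$ occurs for a strongly monotone link in $\mathbb R^d$.

Finally, the formula $\varepsilon^{-k/2}$ does not hold for all links. The self-similar configuration below was suggested by constructions of vertical curves in the Heisenberg group [18] and of point-line pairs [19].

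**Example 4.4** *For every $\gamma<1$ there is a strongly monotone quadratic link of index one, on a ball whose dimension depends on $\gamma$, with $R_\psi(\varepsilon)\ge c\varepsilon^{-\gamma}$ for small $\varepsilon$.*

Fix an integer $b\ge2$ with $\log b/\log(100b)>\gamma$. Number the words $i=(i_0,\dots,i_{t-1})\in\{1,\dots,b\}^t$ lexicographically from $1$ to $\ell=b^t$. Define

$$W_{ij}=\sum_{p,q}\frac{\operatorname{sgn}(j_q-i_p)}{10^{p+q}}-\sum_{p<q}\frac{\operatorname{sgn}(j_q-j_p)}{10^{p+q}}-\sum_{p>q}\frac{\operatorname{sgn}(i_q-i_p)}{10^{p+q}}.$$

The first sum is the inner product of $\sum_p10^{-p}(\operatorname{sgn}(u-i_p))_{u=1}^b$ and $\sum_q10^{-q}e_{j_q}$, where $e_1,\dots,e_b$ is the standard basis. Each of the other sums depends on one word only. Hence $W_{ij}=\langle a_i,y_j\rangle$, with vectors in $\mathbb R^{b+2}$ bounded independently of $t$.

Clearly $W_{ii}=0$. If $i$ and $j$ first differ at position $h$, all terms with $\min\{p,q\}<h$ cancel. The term $p=q=h$ is $100^{-h}\operatorname{sgn}(j-i)$. The remaining terms have total modulus at most $2(100/81-1)100^{-h}<\frac12 100^{-h}$. Thus

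$$\operatorname{sgn}(j-i)\langle a_i,y_j\rangle\ge100^{-t},\qquad i\ne j.$$

Let $X\subset\mathbb R\times\mathbb R^{b+2}\times\mathbb R^{b+2}$ be a fixed ball containing all points $(j/\ell,y_j,0)$, for all $t$. For small $\theta>0$, the link

$$\psi(s,y,w)=(s,y,w+\theta sy)$$

is strongly monotone on $X$. Each $H_{x,a}$ is a product of two linear forms, so $k\le1$. Put $p_j=\psi(j/\ell,y_j,0)$, and consider the consistent instances $C=X\cap\{w=0\}$, $Q=K_i$.

Let $x'$ be an $\varepsilon$-solution of instance $i$, and write $P_Cx'=(s,y,0)$. Let $i'$ be the least index minimizing $|s-i'/\ell|$. The linear functional

$$f(\tilde s,\tilde y,\tilde w)=\langle a_{i'},\tilde w-\theta s\tilde y\rangle$$

has norm bounded independently of $t$, and vanishes at $\psi(s,y,0)$ and at $p_{i'}$. For $j\ne i'$,

$$f(p_j)=\theta(j/\ell-s)\langle a_{i'},y_j\rangle\ge\tfrac\theta2(100b)^{-t}.$$

If $i'\ne i$, then (2.3) gives $f\ge\frac\theta4(100b)^{-t}$ on $K_i$. But $\psi(s,y,0)$ lies within $(1+L)\varepsilon$ of $K_i$. This is impossible when $\varepsilon\le c_0(100b)^{-t}$, for a suitable $c_0>0$ independent of $t$.

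Hence $x'$ determines $i$. Lemma 2.4, with the largest admissible $t$, gives the stated bound. Theorem 4.1 then excludes $k=0$.

For unstable analytic links with $k\ge1$, our results place the exponent between $k/2$ and $\min\{\bar k/2,\,2k+2\}$. We do not determine its exact value in general.
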